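# TeamSwap: Replacing a Multi-Agent LLM Team One Agent at a Time in Logarithmically Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential fine-tuning changes an LLM team one agent at a time, and a half-upgraded team can be far worse than both the old team and the new one. We ask how many stages of single-agent updates are needed to replace a team if its expected reward may never fall more than $\epsilon$ below the worse of the two. For turn-taking teams with a shared context and rewards in $[0,1]$, the worst-case answer is $\Theta(\log(1/\epsilon))$. If every update must also stay in a trust region of radius $\delta$ in squared Hellinger distance, the answer is $\Theta(\delta^{-1/2}+\log(1/\epsilon))$. These bounds are independent of the horizon, the team size, the update order and the distance between the two teams. A similar bound holds for the KL trust region of TeamTR. By contrast, exactly monotone training can require a number of stages linear in the horizon. We also show that no horizon-free bound exists if agents see only a Markov state, and that protecting two rewards at once costs $\Theta(1/\epsilon)$ stages.

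## 1 Introduction

In a shared-context team, several language models take turns extending one transcript. TeamTR (Xie et al., 2026a) trains such a team one agent at a time and certifies each update through a trust region. It also allows components to be replaced, and reports that a direct replacement causes a *swap shock* of about 18 accuracy points. Its remedy is to make the newcomer imitate the outgoing agent first. The resulting guarantee covers later updates. It does not say whether the behavior of a new team can be reached safely, or how long that takes.

The obstacle is coordination. Suppose two agents are rewarded for using the same convention, and the old and new teams use different ones. If the agents call their new checkpoints with fixed probabilities $x_1,x_2$, the reward is $x_1x_2+(1-x_1)(1-x_2)$. Every sequence of single-agent changes from $(0,0)$ to $(1,1)$ passes through a reward of at most $1/2$. A shared context resolves this example, because the second speaker can read which convention the first one used. In general, however, each message reveals only a little about which checkpoint wrote it, and the conversation can be arbitrarily long.

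We show that the length does not matter. Once the two teams have accumulated $\log(1/\epsilon)$ units of disagreement along a transcript, the transcript identifies the team that wrote it with error at most $\epsilon$. Beyond that point, new behavior can be installed almost for free. Before it, policy iteration converges as if the horizon were $\log(1/\epsilon)$. A second construction, based on an explicit likelihood-ratio gate, also meets a trust region at optimal cost. Our contributions are as follows:

- We give *TeamSwap*, which matches the reward of any new team up to $\epsilon$ in $O(\log(1/\epsilon))$ stages. After its first stage, no stage lowers the reward (Secs. 3.3 and 4).
- We prove that exact replacement under a trust region takes $\Theta(\delta^{-1/2}+\log(1/\epsilon))$ stages, so the two costs add (Secs. 3.4 and 3.5).
- We prove that the result needs both the shared transcript and the restriction to one reward (Sec. 5).

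## 2 Related Work

**Sequential updates and plug-and-play.** Agent-by-agent methods improve monotonically, but with simultaneous moves they can stop at a suboptimal equilibrium (Bertsekas, 2019; Kuba et al., 2022). TeamTR and SAT (Xie et al., 2026a,b) show that their improvement bounds resume after an aligned replacement. Neither bounds the number of safe updates needed to reach a given team. To our knowledge, that quantity has not been studied.

**Improvement paths and policy iteration.** Müller and Montúfar (2022) and Zeng et al. (2023) prove that superlevel sets of an MDP objective are connected, by mixing occupancy measures. Their path moves all agents together and does not depend on the reward. We show that reward-independent schedules need $\Omega(1/\epsilon)$ stages. Policy iteration (Howard, 1960) is safe in any update order, but its general bounds grow with the horizon. Kerimkulov et al. (2020) prove its geometric convergence for diffusions with bounded drift-to-noise ratio, with constants that depend on the time horizon. The contraction in our Appendix B is a discrete counterpart of their result. We combine it with a preliminary stage that removes both the boundedness assumption and the horizon.

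**Consistent updates.** Networks are reconfigured safely by tagging packets with a version and installing new rules before any traffic uses them (Reitblatt et al., 2012). Ludwig et al. (2015) show that relaxing loop freedom reduces the number of update rounds from linear to logarithmic. We borrow the idea of installing in advance. Our agents have no tags, so we use the Hellinger process (Jacod and Shiryaev, 2003) in their place.

## 3 Theoretical Framework

We first define replacement schedules, then give two upper bounds and a matching lower bound. All asymptotic constants are absolute, and logarithms are natural unless marked.

### 3.1 Shared-context teams as trees

The *contexts* are the nodes of a finite tree with root $s_0$. A leaf is a complete transcript and has a reward in $[0,1]$. A fixed router assigns each other context $s$ to one of $n$ agents. That agent chooses a distribution over the children of $s$ from a nonempty compact convex set $\Pi(s)$. Prompts and tool outputs correspond to contexts where $\Pi(s)$ is a singleton.

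A *team* $\rho$ specifies $\rho(\cdot\mid s)\in\Pi(s)$ for every $s$. We write $P_\rho(s)$ for the probability of reaching $s$, $P_\rho$ for the law of the transcript, $V^\rho$ for the value function, and $J(\rho)=V^\rho(s_0)$. At a given context, $\langle\rho,f\rangle=\sum_{s^+}\rho(s^+\mid s)f(s^+)$ is the average over its children.

The old team is $\pi$ and the new team is $\bar\pi$. The main example is *gated replacement*, where both checkpoints are frozen and an agent only decides which one answers:

$$\Pi(s)=\{(1-y)\,\pi(\cdot\mid s)+y\,\bar\pi(\cdot\mid s):\ 0\le y\le1\}.$$

Teammates see the message but not which checkpoint produced it.

### 3.2 Schedules, swap shock and trust regions

An *update* changes one agent's policy. A *stage* updates each agent at most once, and a *schedule* is a sequence of stages starting at $\pi$. It has *shock at most $\epsilon$* if, after every update,

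$$J\ \ge\ \min\{J(\pi),J(\bar\pi)\}-\epsilon .$$

A *hybrid* of $\rho$ and $\rho'$ uses $\rho'$ on some set of contexts and $\rho$ elsewhere. Every team that occurs during a stage from $\rho$ to $\rho'$ is a hybrid. Bounds for all hybrids therefore hold for every router and every update order.

An update from $\sigma$ to $\sigma'$ has *radius at most $\delta$* if

$$\mathsf H^2(P_\sigma,P_{\sigma'}):=1-\sum_{x}\sqrt{P_\sigma(x)P_{\sigma'}(x)}\le\delta,$$

where the sum is over leaves. Recall that $\mathsf H^2$ is at most both the total variation distance and

$$\mathrm{KL}(P_\sigma\Vert P_{\sigma'})=\mathbb E_\sigma\sum_t\mathrm{KL}\big(\sigma(\cdot\mid s_t)\Vert\sigma'(\cdot\mid s_t)\big).\tag{1}$$

TeamTR constrains the same sum with weights $(1-\gamma)\gamma^t\le1$, so a bound on (1) implies its constraint.

We use three standard facts, recalled in Appendix A. Let $P^j_\rho(s)$ be the product of agent $j$'s move probabilities on the path to $s$, so that $P_\rho=\prod_jP^j_\rho$.

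**Lemma 3.1 (Hybrids and mixtures).** Let $\sigma$ be a hybrid of $\rho$ and $\rho'$.

- (a) If $\langle\rho',V^\rho\rangle\ge V^\rho(s)$ at every non-leaf $s$, then $V^\sigma\ge V^\rho$ everywhere.
- (b) $\mathrm{KL}(P_\rho\Vert P_\sigma)\le\mathrm{KL}(P_\rho\Vert P_{\rho'})$.
- (c) Any convex combination of $P^j_\rho$ and $P^j_{\rho'}$ is the factor of an admissible policy for agent $j$. Any convex combination of $P_\rho$ and $P_{\rho'}$ is the law of a team.

### 3.3 Horizon-free adoption of a new team

Define the local and accumulated disagreement by

$$h(s)=1-\sum_{s^+}\sqrt{\pi(s^+\mid s)\,\bar\pi(s^+\mid s)},\qquad \Lambda(s)=\sum_{u\text{ a proper ancestor of }s}h(u).$$

Put $L=\log(2/\epsilon)$. A non-leaf context is *live* if $\Lambda(s)<L$. The *frontier* $\mathcal F$ consists of the contexts with $\Lambda(s)\ge L$ whose parent is live.

**Lemma 3.2 (The transcript identifies the team).**

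$$\sum_{s\in\mathcal F}\min\{P_\pi(s),P_{\bar\pi}(s)\}\le\epsilon/2 .$$

Algorithm 1 in Sec. 4 uses this lemma to fix all behavior from the frontier onward in a preliminary Stage 0. It then chooses greedily between the checkpoints at live contexts. It evaluates the current team $m$ times per stage: $m=1$ caches the values for the whole stage, and $m=n$ refreshes them before every update, as in TeamTR.

**Theorem 3.3 (Logarithmic adoption).** For any $\pi,\bar\pi$, any $\epsilon\in(0,1/2]$ and any update orders, Algorithm 1 satisfies the following.

1. Every team in Stage 0 has $J\ge J(\pi)-\epsilon/2$.
2. Every later team is at least as good, at every context, as the last team evaluated before it. In particular, for $m=n$ no later update decreases $J$.
3. After $O(m\log(1/\epsilon))$ stages, $J\ge J(\bar\pi)-\epsilon$.

No alignment between the two teams is assumed. The proofs are in Appendix B.

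### 3.4 Exact replacement under trust regions

Algorithm 1 may take large steps, and its final team still uses both checkpoints. The next result takes small steps and ends exactly at the new team.

**Theorem 3.4 (Certified replacement).** For any $\pi,\bar\pi$ and $\epsilon,\delta\in(0,1/2]$, there are teams $\pi=\rho_0,\rho_1,\dots,\rho_K=\bar\pi$ with

$$K=O\big(\delta^{-1/2}+\log(1/\epsilon)\big)$$

such that, for every $k$, all hybrids $\sigma,\sigma'$ of $\rho_{k-1}$ and $\rho_k$ satisfy:

1. $J(\sigma)\ge\min\{J(\pi),J(\bar\pi)\}-\epsilon$.
2. $\mathrm{KL}(P_\sigma\Vert P_{\sigma'})\le\delta$, except for four values of $k$, for which $\mathrm{TV}(P_\sigma,P_{\sigma'})\le\min\{\epsilon,\delta\}$.

In particular, every update has radius at most $\delta$.

The new team may be a global optimum. Thus every turn-taking team is joined to the optimum by a short, nearly lossless sequence of single-agent trust-region updates.

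Some exception in part 2 is unavoidable, since (1) is infinite whenever an update removes a transcript from the support. It disappears if we allow an $\epsilon$ error at the end.

**Corollary 3.5 (The TeamTR constraint).** There is a schedule of $O(\delta^{-1/2}+\log(n/\epsilon))$ stages with shock at most $\epsilon$ in which (1) is at most $\delta$ for every update. Its final transcript law is within $\epsilon$ of $P_{\bar\pi}$ in total variation.

The proofs are in Appendix C.

### 3.5 Matching lower bounds

**Theorem 3.6 (Lower bounds).** Each of the following holds for some gated replacement problem with two agents and $J(\bar\pi)=1$.

- (a) For $\epsilon\in(0,1/16]$, reaching $J\ge1-\epsilon$ with shock at most $\epsilon$ takes at least $\frac12\lfloor\log_{16}(1/\epsilon)\rfloor$ updates.
- (b) For horizon $H$, reaching $J\ge0.7$ with shock at most $(16H)^{-H}$ takes at least $H/2$ updates.
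- (c) Reaching $J\ge1/2$ with radius at most $\delta$ takes at least $1/(2\sqrt\delta)$ updates.

Parts (a) and (c), together with Theorem 3.4, show that the worst-case number of stages is $\Theta(\delta^{-1/2}+\log(1/\epsilon))$. Part (b) applies to every monotone method, whatever it knows about the problem. Insisting that every update improve the team can therefore cost a number of updates proportional to the horizon. The proof is in Appendix D.

## 4 Algorithm

Both constructions change only the probability with which an agent consults each of two policies.

**Algorithm 1: TeamSwap**

*Input:* teams $\pi,\bar\pi$, tolerance $\epsilon$, and $m\in\{1,\dots,n\}$.

1. Set $L=\log(2/\epsilon)$, $M=\lceil128mL\rceil$ and $K=\lceil5M+4L\rceil$.
2. *Stage 0.* Each agent switches to $\bar\pi$ at and below every $s\in\mathcal F$ with $P_{\bar\pi}(s)\ge P_\pi(s)$.
3. For stages $1,\dots,K$, split the agents into $m$ consecutive groups. For each group:
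   - Evaluate the current team $\nu$.
   - Each agent in the group selects, at each of its live contexts, the checkpoint $\lambda\in\{\pi,\bar\pi\}$ that maximizes $\langle\lambda,V^\nu\rangle$.

**Information used.** The Stage 0 rule needs only the checkpoints' probabilities along the current transcript. Later stages need only the sign of an advantage difference under the evaluated team.

**The trust-region gate.** For Theorem 3.4, let $\pi^*$ be a team that is optimal at every context, and let $D=V^{\pi^*}-V^\pi$. Put $d_0=\max\{D(s_0),\epsilon\}$. Let $d(s)$ be the least number in $\{d_0,2d_0,4d_0,\dots\}$ that bounds $D$ on the path from $s_0$ to $s$, endpoints included. For $\tau>0$, define

$$y_\tau(s)=\frac{\tau\,d(s)P_{\pi^*}(s)}{P_\pi(s)+\tau\,d(s)P_{\pi^*}(s)},\qquad \rho_\tau=(1-y_\tau)\pi+y_\tau\pi^*,\tag{2}$$

with $0/0=0$. The schedule raises $\tau$ from near zero to a large value. Each increase takes two stages, and the contexts where it helps are moved first. After reaching $\pi^*$, the schedule runs the same construction for $\bar\pi$ in reverse.

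**Role of the running maximum.** If $d$ were constant, (2) would be the usual mixture path. The factor $d(s)$ raises the gate whenever the conversation reaches a context where more is at stake than before. The gain from these raises pays for the temporary disagreement between agents.

## 5 Ablations of the Assumptions

We now change one assumption at a time, with no trust region imposed. The proofs are in Appendix E.

**Proposition 5.1 (A Markov state is not enough).** For every $H\ge3$ there is a finite-horizon two-agent turn-taking MDP with $J(\pi)\ge1/2$ and $J(\bar\pi)=1$ that has the following property. If gates depend only on the Markov state, then reaching $J\ge0.94$ while keeping $J\ge1/4$ takes at least $H/2$ updates.

By Theorem 3.3, gates that read the transcript solve the same problem in $O(1)$ stages. The history is useful here even though an optimal team does not need it.

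**Proposition 5.2 (Several rewards).** There is a schedule of $O(1/\epsilon)$ stages from $\pi$ to $\bar\pi$ whose shock is at most $\epsilon$ for all rewards in $[0,1]$ simultaneously. With two rewards, $1/(2\epsilon)$ updates can be necessary.

Protecting a safety score as well as accuracy is thus exponentially more expensive in the worst case.

**Proposition 5.3 (Unrestricted agents).** If each $\Pi(s)$ is a singleton or the full simplex, then eight stages suffice with zero shock.

The logarithmic lower bound therefore concerns agents that cannot be made deterministic at will, such as gates over frozen stochastic checkpoints.

## 6 Conclusion and Limitations

We determined the worst-case number of stages needed to replace a shared-context team one agent at a time. A tolerance of $\epsilon$ replaces the horizon by $\log(1/\epsilon)$, and a trust region adds only $\delta^{-1/2}$. **Limitations:** The results assume exact values and gates that can depend arbitrarily on the context, and we report no experiments. Theorem 3.4 uses an optimal team, so it bounds stages rather than computation. We do not know whether its additive bound persists when every update after Stage 0 must be an improvement.

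## Appendix A. Standard Facts

*Proof of Lemma 3.1.* Part (a) follows by induction from the leaves, since $V^\sigma(s)=\langle\sigma,V^\sigma\rangle\ge\langle\sigma,V^\rho\rangle\ge V^\rho(s)$.

For (b), expand both sides by (1). The left side retains a subset of the nonnegative terms on the right.

Part (c) is the construction of Kuhn (1953). At each of its contexts, agent $j$ mixes $\rho$ and $\rho'$ with weights proportional to $(1-\lambda)P^j_\rho(s)$ and $\lambda P^j_{\rho'}(s)$, or arbitrarily if both vanish. The resulting product telescopes. For the second claim, treat the whole team as one agent. ∎

Both upper bounds use the function $G(x)=x(2d-x)$ on $[0,d]$. It takes values in $[0,d^2]$, is $2d$-Lipschitz, and satisfies

$$G(x')-G(x)=2(d-x)(x'-x)-(x'-x)^2.\tag{3}$$

## Appendix B. Horizon-Free Adoption: Full Proofs

### B.1 Proof of Lemma 3.2

Consider the weight $\sqrt{P_\pi(s)P_{\bar\pi}(s)}\,e^{\Lambda(s)}$. It equals 1 at the root. Its sum over the children of $s$ is its value at $s$ times $(1-h(s))e^{h(s)}\le1$. Hence its sum over the antichain $\mathcal F$ is at most 1. The claim follows from $\min\{a,b\}\le\sqrt{ab}$ and $\Lambda\ge L$ on $\mathcal F$. ∎

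### B.2 Proof of Theorem 3.3

**Safety.** A team in Stage 0 agrees with $\pi$ until it reaches a frontier context with $P_{\bar\pi}\ge P_\pi$. By Lemma 3.2 this has probability at most $\epsilon/2$, which proves part 1. Part 2 follows from Lemma 3.1(a).

**The benchmark.** Consider the teams that use $\pi$ or $\bar\pi$ at each live context and keep the Stage 0 choice elsewhere. By backward induction, one of them, $\pi^\circ$, is optimal at every context. Write $V^\circ$ for its value function.

The team that uses $\bar\pi$ at all live contexts agrees with $\bar\pi$ until it reaches a frontier context with $P_{\bar\pi}<P_\pi$. Lemma 3.2 therefore gives

$$V^\circ(s_0)\ge J(\bar\pi)-\epsilon/2.\tag{4}$$

For a team $\nu$ in this class, put $X^\nu=V^\circ-V^\nu\in[0,1]$. This function vanishes at non-live contexts and satisfies $\langle\nu,X^\nu\rangle\le X^\nu(s)$.

**The recursion.** Let $\rho_k$ be the team at the end of stage $k$, let $w=1/(128m)$, and define

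$$x_{k,i}=\max\{X^{\rho_k}(s):\Lambda(s)\ge iw\},$$

where an empty maximum is 0. Since $Mw\ge L$, we have $x_{k,M}=0$. We will show that

$$x_{k+1,i}\le\tfrac12x_{k,i}+x_{k,i+1}\qquad(0\le i<M).\tag{5}$$

Induction then gives $x_{k,i}\le4^{M-i}(3/4)^k$. Since $(3/4)^5<1/4$ and $(3/4)^4<1/e$, we get $x_{K,0}\le e^{-L}=\epsilon/2$. With (4), this proves part 3.

**Proof of (5).** Put $\mu=\rho_{k+1}$ and $d=x_{k,i}$. Each of the $m$ teams $\nu$ evaluated in stage $k+1$ satisfies $X^\mu\le X^\nu\le X^{\rho_k}$. At a live context, $\mu$ is greedy for one such $\nu$. For that $\nu$,

$$\mathrm{gap}(s):=V^\circ(s)-\langle\mu,V^\circ\rangle\le\langle\pi^\circ-\mu,X^\nu\rangle.\tag{6}$$

Start $\mu$ at a context $s$ with $\Lambda(s)\ge iw$. Stop at the first time $T$ at which the current context is non-live or has $\Lambda+h\ge(i+1)w$. Then $\sum_{t<T}h(s_t)\le w$, and

$$X^\mu(s)=\mathbb E_\mu\Big[\sum_{t<T}\mathrm{gap}(s_t)+X^\mu(s_T)\Big].$$

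If $s_T$ is non-live, the last term is zero. Otherwise all its children have $\Lambda\ge(i+1)w$, and (6) gives

$$X^\mu(s_T)=\mathrm{gap}(s_T)+\langle\mu,X^\mu\rangle\le\langle\pi^\circ,X^\nu\rangle\le x_{k,i+1}.$$

It remains to bound the expected sum of gaps by $d/2$. Fix any evaluated team $\nu$. On the subtree at $s$ we have $0\le X^\nu\le d$. At a live context in this subtree, let $\xi$ be the one-step increment of $X^\nu$, and let $u_\nu=\langle\mu,\xi^2\rangle$.

For either checkpoint $\lambda$ we have $\|\sqrt\lambda-\sqrt\mu\|_2^2\le2h$ and

$$\lambda-\mu=2\sqrt\mu\,(\sqrt\lambda-\sqrt\mu)+(\sqrt\lambda-\sqrt\mu)^2.$$

Cauchy–Schwarz yields

$$|\langle\lambda-\mu,X^\nu\rangle|=|\langle\lambda-\mu,\xi\rangle|\le\sqrt{8hu_\nu}+2hd.\tag{7}$$

Since $\langle\nu,\xi\rangle\le0$, the right side also bounds $\langle\mu,\xi\rangle$ from above. By (3), the expected increment of $G(X^\nu)$ under $\mu$ is at most

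$$2d\big(\sqrt{8hu_\nu}+2hd\big)-u_\nu\le20hd^2-u_\nu/2.$$

Summing up to time $T$ gives $\mathbb E_\mu\sum_{t<T}u_\nu\le2d^2+40wd^2\le3d^2$.

This holds for each of the $m$ evaluated teams. Combining (6), (7) and Cauchy–Schwarz,

$$\mathbb E_\mu\sum_{t<T}\mathrm{gap}(s_t)\le\sqrt{8w\cdot3md^2}+2wd\le d/2 .$$

This proves (5). ∎

## Appendix C. Certified Replacement: Full Proofs

### C.1 The gate and its increments

Write $P=P_\pi$, $Q=P_{\pi^*}$, $V^*=V^{\pi^*}$ and $\phi(y)=y(1-y)$. Let $g(s)=V^*(s)-\langle\pi,V^*\rangle\ge0$. Then

$$D(s)=g(s)+\langle\pi,D\rangle,\qquad D=0\text{ at leaves}.\tag{8}$$

Call a non-root context a *jump* if $d$ is larger there than at its parent. At a jump, $D>d/2$. Everywhere, $D\le d<2$. The root and the jumps are the *entries*. They cut each path into *segments*, each starting at an entry, on which $d$ is constant.

Fix $\tau$, and write $y=y_\tau$ and $\rho=\rho_\tau$. Let $\tilde y(s)$ be given by (2) with the parent's value of $d$, and set $\tilde y(s_0)=0$. Only contexts with $P+Q>0$ are reachable under $\rho$. At these contexts, (2) gives

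$$\rho(s^+\mid s)\,\tilde y(s^+)=y(s)\,\pi^*(s^+\mid s),\qquad \rho(s^+\mid s)\big(1-\tilde y(s^+)\big)=\big(1-y(s)\big)\pi(s^+\mid s).\tag{9}$$

Put $\kappa=y-\tilde y\ge0$, which vanishes except at entries. At a jump the odds are multiplied by some $r\ge2$, so

$$\kappa=(1-1/r)\,y(1-\tilde y)\ \ge\ \tfrac12\max\{\phi(y),\phi(\tilde y)\}.\tag{10}$$

Now let $\tau'=(1+c)\tau$ with $0<c\le1/16$, and use primes for the corresponding objects. Let $\sigma$ be the hybrid that uses $\rho'$ on a set $S$ and $\rho$ elsewhere. At a context $s$, put

$$\Delta=\tilde y(s^+)-y(s),\qquad v=\langle\rho,\Delta^2\rangle .$$

By (9), $\langle\rho,\Delta\rangle=0$. By (2), $\rho'(s^+\mid s)/\rho(s^+\mid s)=(1+c\tilde y(s^+))/(1+cy(s))$. Thus

$$\sigma(s^+\mid s)=\rho(s^+\mid s)(1+b\Delta),\qquad b=\frac{c\,\mathbf 1_S(s)}{1+cy(s)}\in[0,c].\tag{11}$$

### C.2 Two estimates within a segment

Define $X=(1-y)D$ and $\tilde X=(1-\tilde y)D=X+\kappa D$. From (8) and (9),

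$$X(s)=(1-y(s))\,g(s)+\langle\rho,\tilde X\rangle.\tag{12}$$

Let $\hat X$ equal $0$ at jumps and $X$ elsewhere. Then $0\le\hat X(s^+)\le d(s)$ and $\langle\rho,\hat X\rangle\le X(s)$. Put $u=\langle\rho,(\hat X-X(s))^2\rangle$.

**Lemma C.1.** Condition on reaching an entry $e$, and sum over the non-leaf contexts of its segment. With $d=d(e)$,

$$\mathbb E_\sigma\sum v\le2\phi(y(e)),\qquad \mathbb E_\sigma\sum\big(dv+y\sqrt{uv}\big)\le26\,d\,\phi(y(e)).$$

*Proof.* We telescope two nonnegative potentials, in the style of Burkholder (1984).

First, $\phi(y+\Delta)-\phi(y)=(1-2y)\Delta-\Delta^2$. By (11), its $\sigma$-average is at most $cv-(1-c)v\le-v/2$. Since $\tilde y=y$ after the entry of a segment, summing gives the first estimate.

Next, put $\Psi=y^2G(X)$ at $s$ and $\hat\Psi=\tilde y^2G(\hat X)$ at $s^+$. With $\Gamma=G(\hat X)-G(X)$,

$$\hat\Psi-\Psi=y^2\Gamma+2y\Delta\,G(X)+2y\Delta\Gamma+\Delta^2G(\hat X).$$

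Equation (3) gives $\langle\rho,\Gamma\rangle\le-u$. Hence

$$\langle\rho,\hat\Psi-\Psi\rangle\le-y^2u+4dy\sqrt{uv}+d^2v.$$

Also $|\hat\Psi-\Psi|\le2dy|\hat X-X|+2d^2|\Delta|$. By (11), replacing $\rho$ by $\sigma$ therefore adds at most $c(2dy\sqrt{uv}+2d^2v)$. Using $(y\sqrt u-3d\sqrt v)^2\ge0$, we obtain

$$\Psi-\langle\sigma,\hat\Psi\rangle\ \ge\ y^2u-5dy\sqrt{uv}-2d^2v\ \ge\ dy\sqrt{uv}-11d^2v .$$

The expected sum of the left side over the segment is at most $\Psi(e)\le2d^2\phi(y(e))$. With the first estimate, this gives $\mathbb E_\sigma\sum y\sqrt{uv}\le24\,d\,\phi(y(e))$. Adding $d$ times the first estimate proves the second. ∎

### C.3 One increase of the gate is safe

Define the *reserve* and the *local gain* by

$$\mathcal R=\mathbb E_\sigma\sum_{t\ge0}\kappa(s_t)D(s_t)\ge0,\qquad a(s)=X(s)-(1-y'(s))g(s)-\langle\rho',\tilde X\rangle .$$

The function $a$ does not depend on $\sigma$.

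**Lemma C.2.** If $S\subseteq\{a\ge0\}$ or $S\supseteq\{a\ge0\}$, then $J(\sigma)\ge J(\pi)-\epsilon$.

*Proof.* Let $y_\sigma$ be the gate used by $\sigma$. Telescoping $V^*$, as in the performance difference lemma (Kakade and Langford, 2002), gives

$$V^*(s_0)-J(\sigma)=\mathbb E_\sigma\sum(1-y_\sigma)g.$$

By (12) and the definition of $a$, we have $(1-y_\sigma)g=X-\langle\sigma,\tilde X\rangle-\mathbf 1_Sa$. Summing, and using $\tilde X(s_0)=D(s_0)$, we get

$$J(\sigma)-J(\pi)=\mathcal R+\mathbb E_\sigma\sum\mathbf 1_Sa .$$

This settles the first case. In the second case $\mathbf 1_Sa\ge a$, so it suffices to prove $\mathbb E_\sigma\sum a\ge-\mathcal R-\epsilon$.

Let $f(y)=cy/(1+cy)$. This function is $c$-Lipschitz, is at most $cy$, and satisfies $y'-y=f(y)(1-y)$. Put

$$W=f(y)X,\qquad\tilde W=f(\tilde y)\tilde X,\qquad\hat W=f(\tilde y)\hat X.$$

Substituting the primed version of (12) into the definition of $a$ gives $a=W-\langle\rho',\tilde W\rangle$.

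At a child that is not a jump, $\tilde W=\hat W$. At a jump, (10) gives $\tilde W\le c\,\phi(\tilde y)D\le2c\kappa D$. By (11), which also gives $\rho'\le(1+c)\sigma$,

$$a\ \ge\ \big[W-\langle\sigma,\hat W\rangle\big]-c\,\big|\langle\rho,\Delta\hat W\rangle\big|-2c(1+c)\langle\sigma,\kappa D\rangle .$$

The bracket has nonnegative expected sum, because $0\le\hat W\le W$ and $W$ vanishes at leaves. For the middle term, $\langle\rho,\Delta\rangle=0$ gives

$$\langle\rho,\Delta\hat W\rangle=\big\langle\rho,\Delta\,(f(\tilde y)-f(y))\hat X\big\rangle+f(y)\big\langle\rho,\Delta\,(\hat X-X)\big\rangle,$$

whose absolute value is at most $c(dv+y\sqrt{uv})$.

At a jump, $d\,\phi(y)\le4\kappa D$ by (10). At the root, $d\,\phi(y)\le\kappa D+\epsilon/4$. Applying Lemma C.1 to every segment, we conclude that

$$\mathbb E_\sigma\sum a\ \ge\ -26c^2(4\mathcal R+\epsilon/4)-2c(1+c)\mathcal R\ \ge\ -\mathcal R-\epsilon,$$

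since $c\le1/16$. ∎

We can therefore pass from $\rho$ to $\rho'$ in two stages, changing first the contexts with $a\ge0$ and then the rest. Lemma C.2 covers every hybrid in both stages.

### C.4 One increase of the gate is small

**Lemma C.3.** Let $\theta=\tau d_0$. Any two hybrids $\sigma,\sigma'$ of $\rho$ and $\rho'$ satisfy

$$\mathrm{KL}(P_\sigma\Vert P_{\sigma'})\le96\,c^2e^{-|\log\theta|/2}.$$

*Proof.* By (11) and $\mathrm{KL}\le\chi^2$, each term in (1) is at most $c^2v/(1-c)\le2c^2v$.

Let $y_0=y(s_0)$, and let $Y$ be the value of $y$ at the final leaf. Since $\langle\sigma,\Delta\rangle\ge0$, we have $\mathbb E_\sigma\sum_{t\ge1}\kappa\le\mathbb E_\sigma Y-y_0$. Lemma C.1 and (10) give

$$\mathrm{KL}(P_\sigma\Vert P_{\sigma'})\le4c^2\big[\phi(y_0)+2(\mathbb E_\sigma Y-y_0)\big]\le c^2\min\{12(1-y_0),\ 8\,\mathbb E_\sigma Y\}.\tag{13}$$

As $1-y_0\le1/\theta$, this proves the lemma for $\theta\ge1$.

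For $\theta<1$, we first bound $\mathbb E_\rho Y=\mathbb E_\rho\sum_{t\ge0}\kappa$. Induction with (9) shows that $P_\rho(1-\tilde y)\le P$. So at an entry $e$ with $d(e)=2^kd_0$,

$$P_\rho(e)\kappa(e)\le P(e)y(e)\le\min\{P(e),\,2^k\theta\,Q(e)\}.$$

For fixed $k$ these entries form an antichain, so their total $Q$-mass is at most 1. Their total $P$-mass is at most $2^{1-k}$. This is trivial for $k=0$. For $k\ge1$ it holds because $D$ is a nonnegative supermartingale under $\pi$, by (8), and $D(e)>2^{k-1}d_0$. Therefore

$$\mathbb E_\rho Y\le\sum_{k\ge0}\min\{2^{1-k},2^k\theta\}\le6\sqrt\theta .$$

The Donsker–Varadhan inequality and (13), applied with $\sigma'=\rho$, give

$$\mathbb E_\sigma Y\le\mathrm{KL}(P_\sigma\Vert P_\rho)+\log\mathbb E_\rho e^Y\le8c^2\,\mathbb E_\sigma Y+(e-1)\,\mathbb E_\rho Y .$$

Thus $\mathbb E_\sigma Y\le12\sqrt\theta$, and (13) completes the proof. ∎

### C.5 Proof of Theorem 3.4

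Let $\eta=\min\{\epsilon,\delta\}$. We first build a schedule from $\pi$ to $\pi^*$.

**First stage.** Move from $\pi$ to $\rho=\rho_\tau$ with $\tau=\eta^2/8$. By (9), each leaf $x$ satisfies

$$P_\rho(x)\ge P(x)\prod_e(1-y(e)),$$

where $e$ ranges over the entries on its path. When $P(e)>0$, we have $-\log(1-y(e))\le\tau d(e)Q(e)/P(e)$. Summing over the antichains of entries,

$$\mathrm{KL}(P\Vert P_\rho)\le\tau\sum_{k:\,2^kd_0<2}2^kd_0\le4\tau .$$

By Lemma 3.1(b) and Pinsker's inequality, every hybrid in this stage is within $\eta/2$ of $P$ in total variation.

**Middle stages.** Raise $\tau$ to $2/(\epsilon\eta^2)$ by repeated factors $1+c$, where

$$c=\min\Big\{\tfrac1{16},\ \sqrt{\delta/96}\;e^{|\log\theta|/4}\Big\},$$

shortening the last step if necessary. Lemmas C.2 and C.3 give the reward and KL bounds.

Crossing a unit interval of $\log\theta$ at distance $i$ from zero takes $O(1+\delta^{-1/2}e^{-i/4})$ steps. The whole range has length $O(\log(1/\eta))$. Since $\log(1/\delta)\le\delta^{-1/2}$, the total is $O(\delta^{-1/2}+\log(1/\epsilon))$.

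**Last stage.** Move from $\rho=\rho_\tau$ to $\pi^*$. Induction with (9) gives $P_\rho\,y\ge y_0Q$, so

$$\mathrm{KL}(Q\Vert P_\rho)\le\log(1/y_0)\le1/\theta\le\eta^2/2.$$

Every hybrid in this stage is within $\eta/2$ of $Q$ in total variation.

All hybrids along this schedule have $J\ge J(\pi)-\epsilon$. Build the same schedule from $\bar\pi$ to $\pi^*$, and append it in reverse. Reversal does not change the sets of hybrids, so both conclusions hold, with two exceptional stages in each half. ∎

### C.6 Proof of Corollary 3.5

Put $\alpha=(\epsilon\delta/(8n))^2$ and $\epsilon'=n\alpha$. Then $\epsilon'\log(1/\alpha)\le n\sqrt\alpha\le\delta/8$. Apply Theorem 3.4 with parameters $(\epsilon',\delta/2)$. Using Lemma 3.1(c), replace the factors of each agent $j$ by

$$\tilde P_0^j=P^j_\pi,\qquad\tilde P^j_k=(1-\alpha)P^j_{\rho_k}+\alpha\tilde P^j_{k-1}.$$

Consider one update. Let $U,U'$ be the original transcript laws before and after it, and let $N,N'$ be the modified laws. Then

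$$N\ge(1-\epsilon')U,\qquad N'\ge(1-\epsilon')U'+\alpha N.$$

Each law has moved by at most $\epsilon'$ in total variation. Since $2\epsilon'\le\epsilon$, this gives the claims about shock and the final law.

Write $N=(1-\epsilon')U+\epsilon'E$ and $N'=(1-\epsilon')U'+\epsilon'E'$. The probability distributions $E,E'$ satisfy $E'\ge\alpha E$. In a non-exceptional stage, joint convexity gives

$$\mathrm{KL}(N\Vert N')\le\delta/2+\epsilon'\log(1/\alpha)\le\delta.$$

In an exceptional stage, $\mathrm{TV}(N,N')\le2\epsilon'$ and $N\le N'/\alpha$. On $[0,1/\alpha]$ we have $x\log x\le2\log(1/\alpha)(x-1)_+$. Hence $\mathrm{KL}(N\Vert N')\le4\epsilon'\log(1/\alpha)\le\delta$. ∎

## Appendix D. Lower Bounds: Proof of Theorem 3.6

**The chain.** Two agents alternate at positions $1,\dots,H$. At position $t$, the speaker continues with probability $x_t$. Otherwise it stops, with reward $1-\ell_t$. Passing all positions gives reward 1. The old team has $x_t=1/B$ and the new team has $x_t=1$, so gates allow exactly $x_t\in[1/B,1]$.

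Fix $\beta\in(0,1]$, and take $B=16/\beta$ and $\ell_t=(1+\beta)^{t-H}$. Let $Z_t=x_1\cdots x_t$ and $Z_0=1$. For every $t\le H$, the loss $F=1-J$ satisfies

$$F\ \ge\ \sum_{i=1}^t(Z_{i-1}-Z_i)\ell_i=\ell_1+\beta\sum_{i=1}^{t-1}Z_i\ell_i-Z_t\ell_t,\tag{14}$$

with equality at $t=H$.

Call a team *stuck through $f$* if $Z_f\le2B^{-f}$. Since every $Bx_t\ge1$, such a team is stuck through each $t\le f$ and has $x_t\le2/B$ there. The old team is stuck through $H$.

**Claim.** Suppose the shock is at most $B^{-H}$. If a team is stuck through $f\ge3$, then after one update it is stuck through $f-2$.

*Proof.* Some $t\in\{f-1,f\}$ belongs to the agent that was not updated, so $x_t\le2/B$ still holds. Hence $Z_t\ell_t\le\frac\beta4Z_{t-1}\ell_{t-1}$. Put

$$C=\ell_1+\beta\sum_{i=1}^{t-2}B^{-i}\ell_i,\qquad z=B^{-(t-1)}\ell_{t-1}.$$

By (14), the loss after the update is at least $C+\frac34\beta Z_{t-1}\ell_{t-1}$.

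Consecutive terms $B^{-i}\ell_i$ have ratio at most $1/8$, so the old team's loss is at most $C+\frac87\beta z$. Also $z\ge B^{1-H}/2$, which gives $B^{-H}\le\beta z/4$. The shock constraint now implies

$$Z_{t-1}\ell_{t-1}\le\tfrac43\big(\tfrac87+\tfrac14\big)z<2z .$$

So the team is stuck through $t-1\ge f-2$. ∎

After fewer than $H/2$ updates, the team is still stuck through 1. Then $x_1\le1/8$, and $F\ge\frac78\ell_1$.

For (a), take $\beta=1$ and $H=\lfloor\log_{16}(1/\epsilon)\rfloor$. Then $\epsilon\le B^{-H}<\frac78\ell_1$.

For (b), take $\beta=1/H$. Then $\frac78\ell_1\ge7/(8e)>0.3$.

For (c), use a single decision at which $\pi$ always earns 0 and $\bar\pi$ always earns 1. A team with $J\ge1/2$ has $\mathsf H^2\ge1-1/\sqrt2>1/4$ from $P_\pi$. The triangle inequality for $\mathsf H$ gives the bound. ∎

## Appendix E. Ablations: Full Proofs

### E.1 Proof of Proposition 5.1

Use the chain of Appendix D with $B=16H2^H$ and $\ell_t=(B/2)^{t-H}$, and play it for $T=1/(4\ell_1)$ rounds. Stopping at position $t$ now ends the episode with reward 0 with probability $\ell_t$, and otherwise completes the round. Passing all positions also completes the round. Completing all rounds gives reward 1.

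The pair (round, position) is a Markov state. For gates that depend only on this pair, $J=\prod_r(1-F_r)$, where $F_r$ is the chain loss in round $r$. The old team has $F_r\le2\ell_1$, so $J(\pi)\ge1/2$.

Suppose that fewer than $H/2$ updates keep $J\ge1/4$. After each update, $\sum_rF_r\le\log4<2$. Sum over the updates and apply Markov's inequality. At least half of the rounds then have $F_r\le2H/T=8H\ell_1$ after every update.

In such a round, $x_t\le1/2$ implies $Z_{t-1}\ell_t\le16H\ell_1$, and hence $B^{t-1}Z_{t-1}\le B/2$. Since every $Bx_i\ge1$, this forces $x_i\le1/2$ for all $i<t$. An update leaves one of any two adjacent positions unchanged. It therefore shortens the initial run of positions with $x_i\le1/2$ by at most one.

Each of these rounds thus ends with $x_1\le1/2$ and $F_r\ge\ell_1/2$. We conclude that $J\le e^{-T\ell_1/4}=e^{-1/16}<0.94$. ∎

### E.2 Proof of Proposition 5.2

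Let $N=\lceil\sqrt2/\epsilon\rceil$ and $\lambda_k=k^2/(2N^2)$ for $0\le k\le N$. By Lemma 3.1(c), there are teams with laws $P_k=(1-\lambda_k)P_\pi+\lambda_kP_{\bar\pi}$, the first of which we take to be $\pi$. Data processing and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_{k-1}\Vert P_k)\le\frac{(\lambda_k-\lambda_{k-1})^2}{\lambda_k(1-\lambda_k)}\le\frac4{N^2}.$$

By Lemma 3.1(b) and Pinsker's inequality, every hybrid in stage $k$ is within $\epsilon$ of $P_{k-1}$ in total variation. Under $P_{k-1}$, the mean of every reward lies between its two endpoint values. Construct the second half symmetrically from $\bar\pi$, with the same midpoint team, and reverse it.

For the lower bound, a fair coin selects one of two agents to speak once. Agent $j$ says "new" with probability $x_j$ and "old" otherwise. The old team is $(0,0)$ and the new team is $(1,1)$. Let $R$ indicate that agent 1 says "new" or agent 2 says "old".

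The rewards $R$ and $1-R$ have means $(1\pm(x_1-x_2))/2$, which equal $1/2$ at both endpoints. Shock at most $\epsilon$ for both rewards forces $|x_1-x_2|\le2\epsilon$. Each update then changes $x_1+x_2$ by at most $4\epsilon$, while the total change is 2. ∎

### E.3 Proof of Proposition 5.3

Take $\pi^*$ to be deterministic wherever $\Pi(s)$ is the full simplex. Use the following four stages.

1. Switch to a deterministic greedy choice for $V^\pi$ wherever there is a choice. This is safe by Lemma 3.1(a).
2. Install $\pi^*$ at all unreachable contexts.
3. Install $\pi^*$ at the first context on each path where the team differs from it. Each such switch leads into a previously unreachable subtree, so it raises the value at that context to $V^*$.
4. Install $\pi^*$ at the remaining contexts where the team differs from it. These are now unreachable.

The same four stages for $\bar\pi$, taken in reverse, complete the schedule. ∎
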